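# Double Descent in the Embedding Dimension: The Exact Risk of Norm-Bounded Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Link prediction (LP) models are usually given more embedding dimensions, and a larger norm budget, than the graph requires. Existing bounds on their held-out risk grow with the dimension $d$ and then level off at $n^{-1/2}$, where $n$ is the number of nodes. We determine the actual risk, including its leading constant, for minimizers of the masked cross-entropy loss with bounded embeddings and a bilinear decoder on the dense symmetric stochastic block model (SBM). The risk exhibits double descent. It drops once the communities can be represented, rises as $d/n$ to a peak at $d\asymp n^{1/2}$, falls as $1/d$, and reaches a plateau of order $n^{-7/10}$ at $d\asymp n^{7/10}$. The model never interpolates the data: the peak occurs where fitting noise exhausts the norm budget. Downstream error behaves differently. In every dimension that can represent the communities, a linear classifier with one label per community misclassifies a bounded number of nodes. Past the peak it misclassifies none.

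## 1 Introduction

In LP pretraining, an encoder maps each node to a vector in $\mathbb R^d$ and a decoder scores pairs of vectors. Both are fitted to the visible part of the adjacency matrix. Chen, Wang and He (2026) showed that on an SBM, the held-out excess risk of such a model controls the error of a linear community classifier. They bound the embeddings by $R$ and the decoder by $W_{\max}$, and call $W_{\max}R^2$ the *bilinear capacity*. Their statistical error is $\widetilde O(\sqrt{d/n})$.

Such a model has two resources, dimension and capacity, and one rarely knows how much of either the graph needs. Any surplus can be spent on noise. We ask: **at a fixed capacity, how does the held-out risk of a fully trained link predictor depend on the embedding dimension?**

We answer this for the symmetric SBM with $K$ communities. For $d\ge\log^5n$, every minimizer of the training loss satisfies

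$$
\text{held-out excess risk}\;\asymp\;
\begin{cases}
d/n, & d\le n^{1/2},\\
1/d, & n^{1/2}\le d\le n^{7/10},\\
n^{-7/10}, & d\ge n^{7/10}.
\end{cases}
$$

The intuition is as follows. Each spare dimension fits one extreme eigenvector of the noise and uses capacity of order $n^{-1/2}$. After about $\sqrt n$ dimensions no capacity is left. Further dimensions let the optimizer spread the same budget over more eigenvectors, which lowers both the training loss and the held-out risk. The spreading stops when the next eigenvalue lies too far inside the semicircle to be worth fitting.

**Contributions.**

**(1) The exact risk curve (Thm. 6, Cor. 7).** We compute both transition points and the risk up to a factor $1+o(1)$, simultaneously for all $d\ge\log^5n$ and all near-minimizers. For $d\gg\sqrt n$ this improves on both the rank-based rate $d/n$ and the norm-based rate $n^{-1/2}$.

**(2) Node-level guarantees (Thm. 8).** For every minimizer and every $d\ge K-1$, the nearest-centroid classifier of Chen et al. makes $O(1)$ errors. Past the peak, it recovers the communities exactly from any one label per community.

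**(3) A sharp bound on how well low-rank scores fit edge noise (Prop. 5).** The training problem is nonconvex, the loss is not quadratic, and the noise has unequal variances. We show that, to leading order, none of this lets a model outperform spectral thresholding of the noise.

**Scope and limitations.** We treat dense, balanced, symmetric SBMs and encoders that can output any bounded embedding table (Sec. 3.4). The results are asymptotic and concern global minimizers or near-minimizers. We make no claim about gradient descent.

## 2 Related Work

**Norm-constrained matrix estimation.** Bounded bilinear scores lie in a max-norm ball (Srebro and Shraibman, 2005). With a constant fraction of entries observed, max-norm constrained estimators have mean squared error $\widetilde O(n^{-1/2})$ (Foygel and Srebro, 2011; Cai and Zhou, 2013). This rate is minimax over the ball. We instead compute the risk at a fixed low-rank truth inside the ball. Chatterjee (2014) studied the effect of an oversized constraint for the lasso. Our Step 0 adapts the $\ell_\infty$ covering idea behind optimistic rates for smooth losses (Srebro, Sridharan and Tewari, 2010).

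**Dimension and double descent.** Taing and Levin (2026) show that overspecifying the dimension slows the convergence of spectral embeddings, which have no norm budget. Neyshabur, Tomioka and Srebro (2014) argue that norm rather than dimension governs generalization in factorized models. The familiar double descent curve peaks at the interpolation threshold (Belkin et al., 2019), which our models never approach. Defilippis et al. (2025) and Girardin et al. (2026) derive scaling laws for quadratic networks from a thresholded semicircle spectrum, the latter with limited width. They study regression with weight decay. Our second descent comes from a hard norm bound, whose effective threshold changes with $d$.

**Optimization at a spectral edge.** Montanari and Sen (2016) build near-optimal solutions of random semidefinite programs by normalizing an edge projector. Our Step 2 uses the same idea. Esfandiari and Hajiaghayi (2027) determine the rank-constrained value of such programs for invariant ensembles, with critical rank $n^{2/5}$ in the Gaussian case. Their allocation of weight among edge eigenvectors has the same form as (3) below, but their objective is linear and has no held-out risk. Our random matrix inputs come from Erdős, Yau and Yin (2012), Lehner (1999), Bandeira, Boedihardjo and van Handel (2023), and Brailovskaya and van Handel (2024).

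## 3 Theoretical Framework

### 3.1 Setting and Definitions

**Graph and mask.** Fix $K\ge2$, distinct $p,q\in(0,1)$, and $\tau\in(0,1)$. The nodes form communities $\mathcal C_1,\dots,\mathcal C_K$ of size $n/K$, and node $i$ has label $c_i$. For $i<j$, the entries $A_{ij}=A_{ji}\sim\mathrm{Ber}(P_{ij})$ are independent, with $P_{ij}=p$ if $c_i=c_j$ and $P_{ij}=q$ otherwise.

An independent uniform set $\mathcal H$ of $\lceil\tau\binom n2\rceil$ pairs is held out, and the remaining pairs form the training set $\mathcal T$. Let $M$ be the symmetric indicator matrix of $\mathcal T$, with zero diagonal. Put $\eta=|\mathcal T|/\binom n2=1-\tau+O(n^{-2})$.

**Model class.** Writing $z_i$ for the rows of $Z\in\mathbb R^{n\times d}$, let

$$
\mathcal S_d=\{\,b\mathbf 1\mathbf 1^\top+ZWZ^\top:\ \|z_i\|\le R,\ W=W^\top,\ \|W\|\le W_{\max},\ |b|\le B_0\,\}.
$$

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms.

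**Risks.** Let $\ell(s;a)=\log(1+e^s)-as$. The oracle scores are $S^\star_{ij}=\operatorname{logit}P_{ij}$, including $i=j$. The training loss and the held-out excess risk are

$$
\widehat R_{\mathcal T}(S)=\frac1{|\mathcal T|}\sum_{\mathcal T}\ell(S_{ij};A_{ij}),\qquad
\mathrm{Ex}(S)=\frac1{|\mathcal H|}\sum_{\mathcal H}\big[\ell(S_{ij};P_{ij})-\ell(S^\star_{ij};P_{ij})\big].
$$

The training residual of $S\in\mathcal S_d$ is $\widehat\rho=\widehat R_{\mathcal T}(S)-\min_{\mathcal S_d}\widehat R_{\mathcal T}$. A *minimizer* has $\widehat\rho=0$.

**Spare capacity.** Put $\gamma=\operatorname{logit}p-\operatorname{logit}q$ and $\bar b=\operatorname{logit}q+\gamma/K$. Let $\Pi$ project onto the vectors that are constant on communities, and let $Q=\Pi-\mathbf 1\mathbf 1^\top/n$. Then

$$
S^\star=\bar b\,\mathbf 1\mathbf 1^\top+\frac{\gamma n}{K}Q=\bar b\,\mathbf 1\mathbf 1^\top+\operatorname{sgn}(\gamma)VV^\top, \tag{1}
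$$

where $V\in\mathbb R^{n\times(K-1)}$ has rows of squared norm $C_\star=|\gamma|(K-1)/K$. Thus capacity $C_\star$ suffices to represent $S^\star$. Chen et al. show that it is necessary when $p>q$.

**Assumption.** The bounds $R,W_{\max},B_0$ are fixed, $B_0\ge|\bar b|$, and $\delta:=W_{\max}R^2-C_\star>0$.

Constants $C,c>0$ depend only on the fixed parameters, and all estimates are uniform in $d$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$.

### 3.2 Key Quantities and Proof Strategy

**The risk curve.** Let $\mu=[p(1-p)+(K-1)q(1-q)]/K$ be the average curvature of the loss at the oracle. Define

$$
d_1=\frac\delta2\sqrt{(1-\tau)\mu n},\qquad d_2=(5d_1)^{3/5}\Big(\frac{4n}{3\pi}\Big)^{2/5}\asymp n^{7/10},
$$

$$
\mathcal R_n(d)=
\begin{cases}
\dfrac{2d}{(1-\tau)n}, & d\le d_1,\\[2ex]
\dfrac{\mu\delta^2}{2d}\Big[1+\dfrac37\Big(\dfrac d{d_2}\Big)^{10/3}\Big], & d_1<d\le d_2,\\[2ex]
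\dfrac{5\mu\delta^2}{7d_2}, & d>d_2 .
\end{cases}
$$

This function increases up to $d_1$, decreases between $d_1$ and $d_2$, and is constant afterwards.

**Noise, gain and cost.** We work with score errors $X\in\mathcal X_d:=\mathcal S_d-S^\star$ and write $\mathcal X=\bigcup_d\mathcal X_d$. With $\circ$ the entrywise product, set

$$
E=M\circ(A-P),\qquad H=\frac{E}{\sqrt{\eta\mu n}},\qquad \theta=\sqrt{\frac n{\eta\mu}}.
$$

Let $\phi_{ij}(x)=\ell(S^\star_{ij}+x;P_{ij})-\ell(S^\star_{ij};P_{ij})$. The training gain and the population cost of $X$ are

$$
\mathcal G(X)=\frac{n(n-1)}\mu\big[\widehat R_{\mathcal T}(S^\star)-\widehat R_{\mathcal T}(S^\star+X)\big],\qquad
\mathcal D(X)=\frac2\mu\sum_{i,j}\phi_{ij}(X_{ij}).
$$

Put $w_{ij}=P_{ij}(1-P_{ij})/\mu$, also written $w_{c_ic_j}$, and $\|X\|_w^2=\sum w_{ij}X_{ij}^2$. Each row of $w$ has average one. Since $\phi_{ij}(0)=\phi_{ij}'(0)=0$, $\phi_{ij}''(0)=\mu w_{ij}$ and $|(\log\phi_{ij}'')'|\le1$,

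$$
e^{-|x|}w_{ij}x^2\le\frac2\mu\phi_{ij}(x)\le e^{|x|}w_{ij}x^2. \tag{2}
$$

Matrices in $\mathcal X$ have bounded entries, so $\mathcal D(X)\asymp\|X\|_F^2$ on $\mathcal X$.

**Outline.** We remove the mask, identify the budget available for noise, and prove matching lower and upper bounds on the gain. Proofs are in Appendices A–E.

**Lemma 1 (Step 0: removing the mask).** *W.o.p., for all $X\in\mathcal X$,*

$$
\mathcal G(X)=\theta\langle H,X\rangle-\tfrac12\mathcal D(X)+O(\sqrt n\log^2n\,\|X\|_F),
$$

$$
\frac{2n(n-1)}\mu\,\mathrm{Ex}(S^\star+X)=\mathcal D(X)+O(\sqrt n\log^2n\,\|X\|_F).
$$

*Errors cannot hide on held-out pairs.* The remainder does not depend on $d$.

**Lemma 2 (Step 1: the budget).** *If $X=b\mathbf 1\mathbf 1^\top+ZWZ^\top-S^\star$ with $(Z,W,b)$ admissible in dimension $d$, then $\operatorname{rank}X\le d+K$ and*

$$
\|X\|_*+W_{\max}\|\Pi^\perp Z\|^2\le\delta n+C\|X\|_F .
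$$

*Spare capacity becomes a nuclear-norm budget.* The $k$-th singular value of $H$ is close to $2-t_k$, where $t_k=(3\pi k/(4n))^{2/3}$. Put $g_k=\theta(2-t_k)$. Steps 0 and 1 suggest maximizing $\sum_{k\le d}(g_kx_k-x_k^2/2)$ over $x_k\ge0$ with $\sum x_k\le\delta n$. The solution is

$$
x_k=(g_k-\lambda)_+\quad(k\le d), \tag{3}
$$

where $\lambda\ge0$ is the least number for which $\sum_{k\le d}x_k\le\delta n$. Write $F=\sum_{k\le d}x_k^2$ and $m=\min(d,d_2)$.

**Lemma 3 (The allocation).** *Uniformly for $d\ge\log^5n$:*

1. *The number $m'$ of positive $x_k$ is $(1+o(1))m$. Also $x_1\asymp\min(\sqrt n,n/m)$ and $F\asymp mx_1^2$.*
2. *$F=(1+o(1))\,2n^2\mathcal R_n(d)/\mu$.*
3. *If $d\ge d_1$, then $\lambda=2\theta(1-d_1/d+o(1))$ and $F=2\theta\delta n\,(d_1/d+o(1))$.*

*In particular, $x_1\ge cn^{3/10}$ and $cn\log^5n\le F\le Cn^{3/2}$.*

**Proposition 4 (Step 2: a feasible model).** *Fix $\epsilon>0$. W.o.p., for every $d\ge\log^5n$, some $X^\circ\in\mathcal X_d$ satisfies*

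$$
\mathcal G(X^\circ)\ge\lambda\delta n+\tfrac12F-\epsilon F .
$$

*The allocation respects every node's norm bound,* because the edge eigenvectors spread their mass evenly over the nodes.

**Proposition 5 (Step 3: the converse).** *Fix $\epsilon>0$. W.o.p., for every $d\ge\log^5n$ and $X\in\mathcal X_d$,*

$$
\theta\langle H,X\rangle\le\lambda\|X\|_*+\sqrt{F\,\mathcal D(X)}+\epsilon\,(F+\|X\|_F^2).
$$

*No model fits the noise more cheaply.* With $\|X\|_F^2$ in place of $\mathcal D(X)$, this would follow from von Neumann's trace inequality. But $\mathcal D(X)$ can be smaller by a constant factor, if $X$ concentrates on low-variance blocks or has large entries. The proposition shows that neither helps.

### 3.3 Main Results

**Theorem 6 (Double descent in the embedding dimension).** *Fix $\epsilon>0$ and a sequence $\zeta_n\to0$. W.o.p. the following hold.*

**Part I (Exact risk).** *For every $d\ge\log^5n$ and every $\widehat S\in\mathcal S_d$ with $\widehat\rho\le\zeta_n\mathcal R_n(d)$,*

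$$
(1-\epsilon)\,\mathcal R_n(d)\le\mathrm{Ex}(\widehat S)\le(1+\epsilon)\,\mathcal R_n(d).
$$

**Part II (First descent).** *If $d<K-1$, then $\mathrm{Ex}\ge c$ on all of $\mathcal S_d$. If $K-1\le d<\log^5n$, every minimizer has $\mathrm{Ex}\le C\log^5n/n$.*

Among dimensions $d\ge K-1$, the worst is therefore $(1+o(1))d_1$. Its risk is asymptotic to $\mathcal R_n(d_1)=\delta\sqrt{\mu/((1-\tau)n)}$. Removing the dimension constraint lowers this risk by a factor of order $n^{1/5}$.

**Corollary 7 (Train side).** *Fix $\epsilon>0$. W.o.p., for every $d\ge d_1$ and every minimizer $\widehat S$,*

$$
\Big|\frac{\widehat R_{\mathcal T}(S^\star)-\widehat R_{\mathcal T}(\widehat S)}{\mathcal R_n(d_1)}-\Big(2-\frac{d_1}d\Big)\Big|\le\epsilon .
$$

The training loss stays within $O(n^{-1/2})$ of the oracle's, so there is no interpolation. Since $S^\star$ minimizes the population loss, the uniform deviation between training and population losses is at least half of this gap. It thus stays above $cn^{-1/2}$, and bounds that pay this deviation cannot detect the second descent.

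For classification, let $\tilde e_i=n^{-1/2}\|\widehat S_{i\cdot}-S^\star_{i\cdot}\|$ be the error in the score profile of node $i$. The plug-in classifier of Chen et al. assigns $i$ to the community whose labeled nodes have the nearest mean score profile. It is linear in $z_i$ and equals the nearest-centroid rule for the form $WZ^\top ZW$.

**Theorem 8 (Node-level accuracy).** *Fix $\epsilon>0$. W.o.p. the following hold for all $d$ and all minimizers.*

**Part I (Any dimension).** *If $d\ge K-1$, at most $C\epsilon^{-4}$ nodes have $\tilde e_i\ge\epsilon$. Given one uniformly chosen label per community, the plug-in classifier misclassifies at most $C$ nodes, with probability $1-O(1/n)$ over the labels.*

**Part II (Past the peak).** *If $d\ge(1+\epsilon)d_1$, then $\max_i\tilde e_i<\epsilon$. The plug-in classifier makes no errors for any labeled set that meets every community.*

Even the exact risk, inserted into a bound through the average error, would allow order $\sqrt n$ mistakes at the peak and $n^{3/10}$ on the plateau. Appendix F proves all three results.

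### 3.4 Architectural Realization and Scope

The class $\mathcal S_d$ is the deterministic envelope used by Chen et al. It is exactly their hypothesis class for a one-layer graph isomorphism network with Gaussian input features and hidden width at least $n$.

To see this, give each node's own feature weight $2$. The rows of $2I+M\circ A$ are distinct, so the aggregated features almost surely have distinct first coordinates. A ReLU layer of width $n$ can then interpolate any embedding table. Narrow encoders impose further constraints that our theorems do not cover.

## 4 Numerical Illustration

The table evaluates our formulas at the baseline of Chen et al.: $K=3$, $p=0.10$, $q=0.04$, $\tau=0.2$ and $W_{\max}R^2=2\gamma$. These are leading-order values. We have not run training experiments, and finite-size corrections may be substantial.

| $n$ | $d_1$ | $d_2$ | peak risk | plateau risk |
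|---|---|---|---|---|
| $2\cdot10^3$ | $6$ | $116$ | $7.7\cdot10^{-3}$ | $5.8\cdot10^{-4}$ |
| $10^5$ | $44$ | $1800$ | $1.1\cdot10^{-3}$ | $3.8\cdot10^{-5}$ |
| $10^6$ | $138$ | $9000$ | $3.4\cdot10^{-4}$ | $7.5\cdot10^{-6}$ |

At these parameters, the predicted peak lies near commonly used embedding dimensions.

## 5 Conclusion

With spare capacity, the held-out risk of a fully trained link predictor peaks at an intermediate dimension. Dimension limits overfitting before the peak, and capacity limits it afterwards. Linear community detection remains accurate throughout, so a polynomial difference in held-out risk need not signal a comparable difference downstream.

We do not know whether the bounded number of errors in Theorem 8 is zero before the peak. The risk curves for unbalanced and sparse SBMs, and for gradient-trained models, also remain open.

## Appendix A. Proof of Step 0 (Lemma 1)

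In all probability estimates we take the $M_{ij}$, $i<j$, to be independent $\mathrm{Ber}(\eta)$ variables. As in Chen et al., the fixed-size mask is obtained by conditioning on the mode of their sum. That event has probability at least $n^{-2}$, so statements that hold w.o.p. transfer.

By (1), every $X\in\mathcal X$ has a factorization

$$
X_{ij}=\langle a_i,a'_j\rangle,\qquad \|a_i\|,\|a'_j\|\le C. \tag{4}
$$

**Lemma 9 (Entrywise nets).** *For $1/(2n)\le s\le1/2$ there is a deterministic set $\mathcal N_s$ of matrices, with $\log|\mathcal N_s|\le Cs^{-2}n\log^2n$, having the following property. For each $X\in\mathcal X$, some $N\in\mathcal N_s$ has $N_{ij}$ between $0$ and $X_{ij}$, and $|X_{ij}-N_{ij}|\le s$, for all $i,j$.*

*Proof.* The Johnson–Lindenstrauss lemma maps the $2n$ vectors in (4) to dimension $Cs^{-2}\log n$, changing inner products and squared norms by at most $s/4$. Round the images to a $cs$-net of a fixed ball. This gives a matrix $\widetilde X$ within $s/2$ of $X$ entrywise, from a family of the stated size. Take $N_{ij}=\operatorname{sgn}(\widetilde X_{ij})(|\widetilde X_{ij}|-s/2)_+$. ∎

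*Proof of Lemma 1.* Let $N^0=0$. For $1\le k\le k_1=\lceil\log_2n\rceil$, let $N^k$ approximate $X$ at scale $2^{-k}$, and put

$$
\Delta^k_{ij}=\phi_{ij}(N^k_{ij})-\phi_{ij}(N^{k-1}_{ij}).
$$

Since $|\phi'_{ij}(x)|\le|x|/4$, we have $|\Delta_{ij}^k|\le C2^{-k}|X_{ij}|$. There are at most $\exp(C4^kn\log^2n)$ possible matrices $\Delta^k$. Hoeffding's inequality and a union bound give, w.o.p. for all of them,

$$
\Big|\sum_{i<j}(M_{ij}-\eta)\Delta^k_{ij}\Big|\le C2^k\sqrt n\log n\,\|\Delta^k\|_F\le C\sqrt n\log n\,\|X\|_F.
$$

The remainder $\sum_{i,j}|\phi_{ij}(X_{ij})-\phi_{ij}(N^{k_1}_{ij})|$ is at most $\|X\|_F$. Summing over $k$ yields

$$
\Big|\sum_{i\ne j}(M_{ij}-\eta)\phi_{ij}(X_{ij})\Big|\le C\sqrt n\log^2n\,\|X\|_F .
$$

The diagonal contributes at most $C\sqrt n\|X\|_F$ to $\mathcal D(X)$. Both claims now follow from the identities

$$
\mathcal G(X)=\theta\langle H,X\rangle-\frac1{\eta\mu}\sum_{i\ne j}M_{ij}\phi_{ij}(X_{ij}),\qquad
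\mathrm{Ex}(S^\star+X)=\frac{\sum_{i\ne j}(1-M_{ij})\phi_{ij}(X_{ij})}{(1-\eta)n(n-1)}.\qquad∎
$$

## Appendix B. Proof of Step 1 and of the Allocation

*Proof of Lemma 2.* The rank bound follows from (1). Choose a unit vector $u$ in the range of $\Pi^\perp$ with $\|u^\top Z\|=\|\Pi^\perp Z\|$, and let $\Pi'=\Pi^\perp-uu^\top$. Then

$$
(C_\star+\delta)n\ge W_{\max}\big(\|QZ\|_F^2+\|\Pi'Z\|_F^2+\|\Pi^\perp Z\|^2\big).
$$

For any orthogonal projector $B$ we have $W_{\max}\|BZ\|_F^2\ge\|BZWZ^\top B\|_*$. Hence

$$
W_{\max}\|QZ\|_F^2\ge\Big\|\frac{\gamma n}KQ+QXQ\Big\|_*\ge C_\star n-\sqrt K\|X\|_F,
$$

$$
W_{\max}\|\Pi'Z\|_F^2\ge\|\Pi'X\Pi'\|_*\ge\|X\|_*-\sqrt{2K+2}\,\|X\|_F .
$$

The last step uses that $X-\Pi'X\Pi'$ has rank at most $2K+2$ and Frobenius norm at most $\|X\|_F$. Combine the three displays. ∎

*Proof of Lemma 3.* Note that $d_1=(1+o(1))\delta n/(2\theta)$, and that the first two branches of $\mathcal R_n$ agree asymptotically at $d_1$.

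Suppose $\lambda=0$. Since $g_k=(2-o(1))\theta$ for $k\le2d_1$, the budget forces $d\le(1+o(1))d_1$. Thus $x_k=(2-o(1))\theta$ and $F=(4-o(1))\theta^2d$. All claims follow.

Suppose $\lambda>0$. Then $\sum x_k=\delta n$, so $m'\ge\delta n/(2\theta)$. The numbers $t_1,\dots,t_{m'}$ have mean $\bar t=(\frac35+o(1))t_{m'}$ and variance $(\frac{12}{175}+o(1))t_{m'}^2$. For $k\le m'$, the budget equation and the definition of $d_2$ give

$$
x_k=\frac{\delta n}{m'}+\theta(\bar t-t_k),\qquad
\theta t_{m'}=\Big(\frac52+o(1)\Big)\frac{\delta n}{m'}\Big(\frac{m'}{d_2}\Big)^{5/3}.
$$

The condition $x_{m'}>0$ gives $m'\le(1+o(1))d_2$. If $m'<d$, then $g_{m'+1}\le\lambda$ gives $m'\ge(1-o(1))d_2$. So $m'=(1+o(1))m$ and $x_1\asymp n/m$. Moreover,

$$
F=\frac{\delta^2n^2}{m'}\Big[1+\Big(\frac37+o(1)\Big)\Big(\frac{m'}{d_2}\Big)^{10/3}\Big],\qquad
\lambda=\theta(2-\bar t)-\frac{\delta n}{m'} .
$$

These formulas and $d_1/d_2\to0$ give the remaining claims. ∎

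## Appendix C. Random Matrix Estimates

### C.1 Results used

**Local law and rigidity** (Erdős, Yau and Yin, 2012, Theorems 2.1 and 2.2). Consider a symmetric matrix with independent centered entries, each bounded by a constant times its standard deviation. Assume its variance matrix is doubly stochastic, has entries $O(1/n)$, and has all eigenvalues except a simple one at $1$ bounded away from $\pm1$.

Then for fixed $\epsilon>0$, w.o.p. every eigenvalue is within $n^{-2/3+\epsilon}$ of its semicircle quantile. Also the resolvent $G$ satisfies

$$
|G_{ij}(z)-\mathbf 1_{i=j}\,m_{\rm sc}(z)|\le n^\epsilon\Big(\sqrt{\frac{\operatorname{Im}m_{\rm sc}(z)}{n\operatorname{Im}z}}+\frac1{n\operatorname{Im}z}\Big) \tag{5}
$$

for all $i,j$, $|\operatorname{Re}z|\le5$ and $n^{-1+\epsilon}\le\operatorname{Im}z\le10$. Here $m_{\rm sc}$ is the Stieltjes transform of the semicircle law.

We have $\mathbb EH_{ij}^2=w_{ij}/n$ for $i\ne j$. Up to $O(1/n)$, this variance matrix has the simple eigenvalue $1$ and otherwise only the eigenvalues $0$ and $\beta=1-q(1-q)/\mu\in(-1,1)$. The results therefore apply to $H$ after a rescaling by $1+O(1/n)$, which affects no estimate below. In particular, $\|H\|\le3$ w.o.p.

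**Sharp matrix concentration** (Brailovskaya and van Handel, 2024, Sec. 2.3.2). Let $\Xi$ be a sum of independent centered symmetric $n'\times n'$ matrices of norm at most $L$. Assume $\|\mathbb E\Xi^2\|\le1$, and let $v^2$ be the norm of the covariance matrix of the entries of $\Xi$. For deterministic symmetric $A_0$, with probability at least $1-2n'e^{-t}$,

$$
\lambda_{\max}(A_0+\Xi)\le\inf_{Y\succ0}\lambda_{\max}\big(A_0+Y^{-1}+\mathbb E[\Xi Y\Xi]\big)+C\big(v^{1/2}\log^{3/4}n'+vt^{1/2}+L^{1/3}t^{2/3}+Lt\big).
$$

The infimum is Lehner's (1999) formula for the upper edge of the associated free model, and $C$ is universal.

**Convex concentration** (Talagrand, 1996). A convex $L$-Lipschitz function of independent variables in $[-1,1]$ exceeds its median by $t$ with probability at most $4e^{-t^2/(16L^2)}$.

### C.2 Consequences

Put $r_0=\lceil n^{4/5}\rceil$. Let $I_a$ be the coordinate projector onto $\mathcal C_a$.

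**Lemma 10.** *Let $r\le r_0$, let $\Sigma$ be an $r\times r$ diagonal sign matrix, and put $\Xi=H\otimes\Sigma$. For each deterministic $Y\succ0$, w.o.p.*

$$
\Xi\preceq Y^{-1}+\mathbb E[\Xi Y\Xi]+n^{-1/25}I.
$$

*The probability bound is uniform in $r,\Sigma,Y$.*

*Proof.* The matrices $(e_ie_j^\top+e_je_i^\top)\otimes\Sigma$, $i<j$, are mutually orthogonal with squared Frobenius norm $2r$. Thus $v^2\le Cr/n$, $L\le Cn^{-1/2}$ and $\|\mathbb E\Xi^2\|\le1$. Take $A_0=-Y^{-1}-\mathbb E[\Xi Y\Xi]$ and $t=\log^2n$. ∎

Let $h_1,h_2,\dots$ be the eigenvalues of $H$ in order of decreasing absolute value, with orthonormal eigenvectors $u_1,u_2,\dots$.

**Lemma 11 (The spectral edge).** *Fix $\epsilon>0$. W.o.p., for all $k\le r_0$, $i\ne j$ and $a\in[K]$:*

*(a) $\big||h_k|-2+t_k\big|\le Cn^{-4/15}$.*

*(b) $\sum_{l\le k}u_l(i)^2\le k/n+n^{-19/20}\sqrt k$ and $\big|\sum_{l\le k}\operatorname{sgn}(h_l)u_l(i)u_l(j)\big|\le n^{-19/20}\sqrt k$.*

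*(c) The matrix $U=[u_1,\dots,u_{r_0}]$ satisfies $\|U^\top I_aU-I/K\|\le C\epsilon$.*

*Proof.* Use the local law and rigidity with exponent $\epsilon_1=1/100$.

(a) The semicircle law gives mass $\frac4{3\pi}t^{3/2}(1+O(t))$ to $\{|x|>2-t\}$. Rigidity therefore gives $|h_k|=2-t_k+O(t_k^2+n^{-2/3+\epsilon_1})$.

(b) Let $v$ be $e_i$ or $(e_i\pm e_j)/\sqrt2$. Let $\nu_v=\sum_l\langle u_l,v\rangle^2\delta_{h_l}$ be its spectral measure, with Stieltjes transform $G_v$. Put $\kappa=n^{2\epsilon_1}(k/n)^{2/3}$ and $y_0=n^{-1+\epsilon_1}$. For an interval $J\subset[2-\kappa,2+\kappa]$ whose endpoints are not eigenvalues, compute $\nu_v(J)$ by integrating $G_v$ around the rectangle $J\times[-\kappa,\kappa]$.

Consider the part of a vertical side with $|\operatorname{Im}z|<y_0$. A unit atom at signed distance $s$ from that side contributes $\pm\pi^{-1}\arctan(y_0/s)$, and

$$
\Big|\arctan\frac{y_0}s-\frac{y_0s}{s^2+y_0^2}\Big|\le\frac{2y_0^2}{s^2+y_0^2}.
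$$

As in Pleijel's inversion formula, this part therefore contributes at most $Cy_0|G_v(x+\mathrm iy_0)|\le Cn^{-1+2\epsilon_1}$, where $x$ is the endpoint. The same bound holds for the semicircle law $\nu_{\rm sc}$.

On the rest of the contour, integrate (5) using $\operatorname{Im}m_{\rm sc}\le C\sqrt\kappa$. We obtain

$$
|\nu_v(J)-\nu_{\rm sc}(J)|\le Cn^{2\epsilon_1}\kappa^{3/4}n^{-1/2}=o(n^{-19/20}\sqrt k).
$$

By limits this holds for arbitrary endpoints. It also holds at the lower edge.

Both $|h_1|$ and $|h_k|$ lie in $(2-\kappa,2+\kappa)$. So for either sign and each $v$,

$$
\sum_{l\le k,\ \pm h_l>0}\langle u_l,v\rangle^2=\nu_{\rm sc}\big([\,|h_k|,\infty)\big)+o(n^{-19/20}\sqrt k).
$$

Averaging over both signs and $v=e_1,\dots,e_n$ identifies the main term as $k/(2n)$, up to the same error. This proves the first bound. Polarization proves the second.

(c) We may assume $\epsilon\le1/2$. Let $D=I_a-I/K$. Then $\mathbb E[HDH]=\beta D+O(1/n)$ in operator norm. Take $\Sigma=\operatorname{diag}(1,-1)$, and let $B$ be the $2\times2$ identity or the coordinate swap, so that $\Sigma B\Sigma=\pm B$. For $t\in\{\epsilon,-\epsilon\}$, Lemma 10 with $Y=I+tD\otimes B$ gives

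$$
H\otimes\Sigma\preceq(2+2t^2+o(1))I-t(1\mp\beta)\,D\otimes B .
$$

Let $\psi=u_+\otimes e_1+u_-\otimes e_2$ be a unit vector, where $u_\pm$ lies in the span of the $u_l$ with $l\le r_0$ and $\pm h_l>0$. By (a), $\psi^\top(H\otimes\Sigma)\psi\ge2-o(1)$. Hence $|\psi^\top(D\otimes B)\psi|\le C\epsilon$. The two choices of $B$ bound the same-sign and opposite-sign blocks of $U^\top DU$. ∎

## Appendix D. Proof of Step 2 (Proposition 4)

**Construction.** Let $k_0=\min(m',d-K)$ and $\omega=n^{-19/20}x_1\sqrt{k_0}$. By Lemma 3, $\omega\le Cn^{-19/20}\sqrt F=o(1)$. Put

$$
\alpha=\frac\delta{\delta+\omega},\qquad X^\circ=\alpha\sum_{k\le k_0}x_k\operatorname{sgn}(h_k)\,u_ku_k^\top .
$$

Summation by parts in Lemma 11(b) gives $\alpha\sum_{k\le k_0}x_ku_k(i)^2\le\delta$ for every $i$. It also gives $|X^\circ_{ij}|\le\omega$ for $i\ne j$.

Form $Z$ from the columns of $V$ and the vectors $\sqrt{\alpha x_k}\,u_k$, all divided by $\sqrt{W_{\max}}$, and pad with zero columns. Its rows have squared norm at most $(C_\star+\delta)/W_{\max}=R^2$. With $b=\bar b$ and a diagonal $W$ with entries $\pm W_{\max}$, we obtain $S^\star+X^\circ\in\mathcal S_d$.

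**Linear term.** By (3), $\sum_{k\le d}g_kx_k=F+\lambda\delta n$. Passing from this sum to $\theta\langle H,X^\circ\rangle$ incurs three losses, each $o(F)$ by Lemma 3.

- Dropping at most $K$ terms costs $C\theta x_1\le CF\max(m^{-1},n^{-1/2})$.
- Replacing $g_k$ by $\theta|h_k|$ costs $Cn^{7/30}\sum x_k\le Cn^{7/30}F/x_1$.
- The factor $\alpha$ costs $C\omega\theta\sqrt{mF}\le Cn^{-9/20}\sqrt m\,F\le Cn^{-1/10}F$.

Thus $\theta\langle H,X^\circ\rangle\ge F+\lambda\delta n-o(F)$.

**Cost.** Write $X^\circ=U\Lambda U^\top$ with $\Lambda$ diagonal. By Lemma 11(c),

$$
\|I_aX^\circ I_b\|_F^2=\operatorname{tr}(\Lambda\,U^\top I_aU\,\Lambda\,U^\top I_bU)\le(K^{-2}+C\epsilon)F.
$$

Since $\sum_{a,b}w_{ab}=K^2$, inequality (2) gives

$$
\mathcal D(X^\circ)\le e^\omega\|X^\circ\|_w^2+Cn\le(1+C\epsilon)F.
$$

The remainder in Lemma 1 is $o(F)$ because $F\ge cn\log^5n$. Rescaling $\epsilon$ finishes the proof. ∎

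## Appendix E. Proof of Step 3 (Proposition 5)

Fix $\epsilon\in(0,1/2)$ and put $r=\min(d+K,r_0)$.

### E.1 Projecting out the large entries

For $N\in\mathcal N_\epsilon$, let $\Psi_a$ project onto the top $\lceil n^{9/10}\rceil$ left singular vectors of $I_aN$, chosen with support in $\mathcal C_a$. The projector $\Psi=\sum_a\Psi_a$ commutes with every $I_a$ and satisfies

$$
\|\Psi^\perp I_aN\|\le n^{-9/20}\|N\|_F. \tag{6}
$$

Let $\Omega_a=\operatorname{diag}(w_{ac_j})_{j\in[n]}$, so that $\sum_a\Omega_a=KI$. Define

$$
\mathcal A_a(B)=\sqrt K\,\Psi^\perp I_aB\,\Omega_a^{1/2}.
$$

These maps do not increase rank, and

$$
\frac1K\sum_a\|\mathcal A_a(B)\|_F^2\le\|B\|_w^2,\qquad \frac1K\sum_a\|\mathcal A_a(B)\|_*\le\|B\|_*. \tag{7}
$$

The first bound is immediate. For the second it suffices to take $B=uv^\top$, where Cauchy–Schwarz gives $K^{-1/2}\sum_a\|I_au\|\,\|\Omega_a^{1/2}v\|\le\|u\|\|v\|$.

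### E.2 A uniform bound for low-rank matrices

**Lemma 12.** *W.o.p., for all $d\ge\log^5n$, all $N\in\mathcal N_\epsilon$, and all symmetric $B$ of rank at most $r$,*

$$
\langle H,B\rangle\le\frac2K\sum_a\|\mathcal A_a(B)\|_*+4\epsilon\big(\|B\|_*+\sqrt m\,\|B\|_F\big).
$$

*Proof.* Normalize so that $\|B\|_*+\sqrt m\|B\|_F=1$. Then $B=Z\Sigma Z^\top$ for a diagonal sign matrix $\Sigma$ and some $Z$ in

$$
\mathcal B=\{Z\in\mathbb R^{n\times r}:\ \|Z\|_F\le1,\ \|Z\Sigma Z^\top\|_F\le m^{-1/2}\}.
$$

Put $\Gamma_a=Z^\top\Psi^\perp I_aZ$ and $\Gamma_a'=K^{-1}\Sigma Z^\top\Omega_aZ\Sigma$. Both have norm at most one. Polar decomposition gives

$$
\|\Gamma_a^{1/2}\Gamma_a'^{1/2}\|_*=K^{-1}\|\mathcal A_a(B)\|_*. \tag{8}
$$

**(a) Fixed weights.** Fix $\Sigma$, $N$ and positive definite $r\times r$ matrices $Y_1,\dots,Y_K$. Define

$$
f=\sup_{Z\in\mathcal B}\Big\{\langle H,Z\Sigma Z^\top\rangle-\sum_a\big[\operatorname{tr}(Y_a^{-1}\Gamma_a)+\operatorname{tr}(Y_a\Gamma_a')\big]\Big\}.
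$$

Apply Lemma 10 with

$$
Y=\sum_a\Psi^\perp I_a\otimes Y_a+\epsilon^{-1}\Psi\otimes I,\qquad
Y^{-1}=\sum_a\Psi^\perp I_a\otimes Y_a^{-1}+\epsilon\,\Psi\otimes I .
$$

We have $\mathbb E[H\Psi^\perp I_aH]\preceq\mathbb E[HI_aH]\preceq\Omega_a/K$. Also $\operatorname{Var}(u^\top Hv)\le C/n$ for unit vectors $u,v$, so $\|\mathbb E[H\Psi H]\|\le Cn^{-1/10}$. Therefore, w.o.p.,

$$
H\otimes\Sigma\preceq\sum_a\big[\Psi^\perp I_a\otimes Y_a^{-1}+K^{-1}\Omega_a\otimes\Sigma Y_a\Sigma\big]+2\epsilon I .
$$

Evaluating this at the vectorization of $Z$ shows that the median of $f$ is at most $2\epsilon$.

**(b) Concentration.** As a function of $(E_{ij})_{i<j}$, $f$ is convex and $C(nm)^{-1/2}$-Lipschitz. Hence

$$
\mathbb P(f>3\epsilon)\le4e^{-c\epsilon^2nm}.
$$

**(c) Choice of weights.** Round the entries of each $\Gamma\in\{\Gamma_a,\Gamma_a'\}$ to multiples of $n^{-6}$ and add $2n^{-5}I$. The result $\widetilde\Gamma$ is positive definite and satisfies $\Gamma\preceq\widetilde\Gamma\preceq\Gamma+3n^{-5}I$. There are $e^{O(r^2\log n)}$ possible tuples of rounded matrices. For each tuple, take the matrix geometric mean

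$$
Y_a=\widetilde\Gamma_a'^{-1/2}\big(\widetilde\Gamma_a'^{1/2}\widetilde\Gamma_a\widetilde\Gamma_a'^{1/2}\big)^{1/2}\widetilde\Gamma_a'^{-1/2}.
$$

Using $\|\widetilde\Gamma^{1/2}-\Gamma^{1/2}\|\le\|\widetilde\Gamma-\Gamma\|^{1/2}$, we get

$$
\begin{aligned}
\operatorname{tr}(Y_a^{-1}\Gamma_a)+\operatorname{tr}(Y_a\Gamma_a')
&\le\operatorname{tr}(Y_a^{-1}\widetilde\Gamma_a)+\operatorname{tr}(Y_a\widetilde\Gamma_a')\\
&=2\|\widetilde\Gamma_a^{1/2}\widetilde\Gamma_a'^{1/2}\|_*\le2\|\Gamma_a^{1/2}\Gamma_a'^{1/2}\|_*+o(1).
\end{aligned}
$$

**(d) Union bound.** The logarithm of the number of choices of $\Sigma$, $N$ and the weights is $O(r^2\log n+\epsilon^{-2}n\log^2n)$. The second term is $o(nm)$ because $m\ge\log^5n$. So is the first: if $d\le d_2$ then $r\le2m\le Cn^{7/10}$, and otherwise $r^2\le Cn^{8/5}$ while $nm\asymp n^{17/10}$.

The pair $(r,m)$ takes at most $n$ values. Thus w.o.p. $f\le3\epsilon$ for all choices, and (8) completes the proof. ∎

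### E.3 Assembly

Let $X\in\mathcal X_d$, and let $N\in\mathcal N_\epsilon$ approximate it as in Lemma 9. Write $\xi_1\ge\xi_2\ge\cdots$ for the singular values of $X$. Let $X_j$ be its best symmetric rank-$j$ approximation, and put $T=\sum_{k>r}\xi_k$. Let $y_k$ be the average over $a$ of the $k$-th singular value of $\mathcal A_a(X)$.

**Two properties of $y$.** Since $\mathcal A_a(X_j)$ has rank at most $j$, applying (7) to $X-X_j$ gives $\sum_{k>j}y_k\le\sum_{k>j}\xi_k$ for every $j\ge0$. Consequently,

$$
\sum_ka_ky_k\le\sum_ka_k\xi_k\qquad\text{whenever }0\le a_1\le a_2\le\cdots. \tag{9}
$$

Next, $X_{ij}-N_{ij}$ lies between $0$ and $X_{ij}$ and has size at most $\epsilon$. Convexity of $\phi_{ij}$ and (2) give $\|X-N\|_w^2\le e^\epsilon\mathcal D(X)$. By Weyl's inequality, (6), (7) and $\|N\|_F\le\|X\|_F$,

$$
\Big(\sum_{k\le r}y_k^2\Big)^{1/2}\le\|X-N\|_w+C\sqrt r\,n^{-9/20}\|X\|_F\le\sqrt{\mathcal D(X)}+C\epsilon\|X\|_F. \tag{10}
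$$

**Two bounds on the noise term.** The triangle inequality for the sum of the top $r$ singular values, together with (7), gives

$$
\frac1K\sum_a\|\mathcal A_a(X_r)\|_*\le\sum_{k\le r}y_k+T.
$$

Lemma 12 applied to $X_r$, and $\|H\|\le3$, now yield

$$
\langle H,X\rangle\le2\sum_{k\le r}y_k+5T+4\epsilon\big(\|X\|_*+\sqrt m\|X\|_F\big). \tag{11}
$$

Von Neumann's inequality and Lemma 11(a) yield

$$
\langle H,X\rangle\le\sum_k\big(2-t_{\min(k,r)}+Cn^{-4/15}\big)\xi_k. \tag{12}
$$

**Combining them.** Put $\theta'=\theta-\lambda/2$. Since $2\theta'=x_1+\theta t_1$, we have $0<\theta'\le x_1$. Add $\theta'$ times (11) to $\lambda/2$ times (12), and use $\theta n^{-4/15}=o(x_1)$:

$$
\theta\langle H,X\rangle\le\lambda\|X\|_*+\Phi+5\epsilon x_1\big(\|X\|_*+\sqrt m\|X\|_F\big),
$$

$$
\Phi:=2\theta'\sum_{k\le r}y_k+5\theta'T-\frac\lambda2\sum_kt_{\min(k,r)}\xi_k .
$$

If $T>0$, then $r=r_0<d+K$. In that case $\lambda t_r\asymp n^{11/30}$ and $\theta'\le Cn^{3/10}$, so $\lambda t_r/2\ge7\theta'$. Thus, whether or not $T>0$, the weights $a_k=\min(\lambda t_{\min(k,r)}/2,\,2\theta')$ satisfy

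$$
\frac\lambda2\sum_kt_{\min(k,r)}\xi_k\ge\sum_ka_k\xi_k+5\theta'T.
$$

Apply (9) and the identity $2\theta'-\lambda t_k/2=g_k-\lambda+\theta't_k$. Since $r\le d+K$, Cauchy–Schwarz gives

$$
\Phi\le\sum_{k\le r}(g_k-\lambda+\theta't_k)_+\,y_k\le(F+Kx_1^2)^{1/2}\Big(\sum_{k\le r}y_k^2\Big)^{1/2}+x_1t_r\|X\|_* .
$$

Here $x_1^2=o(F)$, $t_r=o(1)$ and $x_1\sqrt m\le C\sqrt F$. Finally,

$$
x_1\|X\|_*\le C(F+\|X\|_F^2).
$$

For $d\le d_2$ this follows from $\|X\|_*\le\sqrt{2m}\,\|X\|_F$. For $d>d_2$ it follows from Lemma 2 and $x_1n\asymp F$. Inserting (10) proves Proposition 5 with $C\epsilon$ in place of $\epsilon$. ∎

## Appendix F. Proofs of the Main Results

### F.1 Theorem 6 and Corollary 7

*Part I.* Let $X=\widehat S-S^\star$ and take $\epsilon'>0$ small. By Lemma 3, $n^2\widehat\rho=o(F)$. Proposition 4 then gives

$$
\mathcal G(X)\ge\lambda\delta n+\tfrac12F-2\epsilon'F.
$$

Lemma 1 and Proposition 5 give

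$$
\mathcal G(X)\le\lambda\|X\|_*+\sqrt{F\mathcal D(X)}-\tfrac12\mathcal D(X)+2\epsilon'(F+\|X\|_F^2).
$$

Comparing the two bounds,

$$
\tfrac12\big(\sqrt{\mathcal D(X)}-\sqrt F\big)^2+\lambda(\delta n-\|X\|_*)\le4\epsilon'(F+\|X\|_F^2). \tag{13}
$$

By Lemma 2 and $\lambda\le2\theta=o(\sqrt F)$, the second term on the left is at least $-\epsilon'(F+\|X\|_F^2)$. Since $\|X\|_F^2\le C\mathcal D(X)$, for small $\epsilon'$ we first obtain $\mathcal D(X)\le CF$ and then

$$
|\mathcal D(X)/F-1|\le C\sqrt{\epsilon'}.
$$

Lemmas 1 and 3 convert this into the claim.

*Corollary 7.* The same two bounds give $|\mathcal G(X)-\lambda\delta n-F/2|\le C\epsilon'F$. By Lemma 3,

$$
\lambda\delta n+F/2=\theta\delta n\,(2-d_1/d+o(1)).
$$

Multiply by $\mu/(n(n-1))$ and use $\mu\theta\delta/n=(1+o(1))\mathcal R_n(d_1)$.

*Part II.* If $d<K-1$, then $QZWZ^\top Q$ has smaller rank than $Q$. So $\|X\|_F\ge\|QXQ\|_F\ge|\gamma|n/K$, and Lemma 1 gives $\mathrm{Ex}\ge c$.

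If $d\ge K-1$, then $S^\star$ is feasible, so a minimizer has $\mathcal G(X)\ge0$. Lemma 1 implies

$$
\|X\|_F^2\le C\sqrt n\,\|X\|_*+C\sqrt n\log^2n\,\|X\|_F. \tag{14}
$$

With $\|X\|_*\le\sqrt{d+K}\,\|X\|_F$, this gives $\|X\|_F^2\le Cn(d+\log^4n)$. Apply Lemma 1 again. ∎

### F.2 Theorem 8

Standard bounds for matrices with independent bounded entries give, w.o.p. for all $i$ and $a$,

$$
\|E\|+\|M-\eta\mathbf 1\mathbf 1^\top\|\le C\sqrt n,\qquad
\Big|\sum_{j\in\mathcal C_a}E_{ij}\Big|\le n^{3/4},\qquad
\sum_{j\in\mathcal C_a}M_{ij}\ge\frac{\eta n}{2K}. \tag{15}
$$

Let $X=\widehat S-S^\star$ for a minimizer with $d\ge K-1$. By (4), $\|X\|_*\le Cn$. So (14) gives $\|X\|_F^2\le Cn^{3/2}$, and each community contains a node $i_a$ with $\|X_{i_a\cdot}\|\le Cn^{1/4}$.

For $i\in\mathcal C_a$, replace $z_i$ by $z_{i_a}$. This is feasible, changes only pairs containing $i$, and turns $X_{ij}$ into $X_{i_aj}$. It cannot lower the training loss, so

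$$
\sum_j\big[M_{ij}\phi_{ij}(X_{ij})-E_{ij}X_{ij}\big]\le\sum_j\big[M_{ij}\phi_{ij}(X_{i_aj})-E_{ij}X_{i_aj}\big]\le Cn^{3/4}.
$$

By (2), every node therefore satisfies

$$
c\sum_jM_{ij}X_{ij}^2\le\sum_jE_{ij}X_{ij}+Cn^{3/4}. \tag{16}
$$

*Part I.* Let $J=\{i:\tilde e_i\ge\epsilon\}$. Both $X$ and $X\circ X$ have bounded factorizations as in (4), the latter by tensor squares. Their restrictions to the rows in $J$ thus have nuclear norm at most $C\sqrt{n|J|}$. Sum (16) over $J$ and use the operator norm bounds in (15):

$$
c\,\epsilon^2n|J|\le Cn\sqrt{|J|}+Cn^{3/4}|J|.
$$

For large $n$ this gives $|J|\le C\epsilon^{-4}$.

*Part II.* For $d\ge(1+\epsilon)d_1$, Lemma 3 shows that $\lambda/\sqrt n$ is bounded below by a positive constant depending on $\epsilon$. Let $\epsilon'$ in (13) tend to zero slowly. Since $F\le Cn^{3/2}$, we get $\|X\|_*\ge\delta n-o(n)$. Lemma 2 then forces

$$
\|\Pi^\perp Z\|=o(\sqrt n).
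$$

Write row $i$ of $X$ as $v+v'$, where $v=\Pi Xe_i$ and $v'=\Pi^\perp ZWz_i$. Then $\|v'\|=o(\sqrt n)$ uniformly in $i$, while $v$ has bounded entries and is constant on communities. By (15), the right side of (16) is $o(n)$. By (15) again,

$$
\frac\eta2\|v\|^2\le\sum_jM_{ij}v_j^2\le2\sum_jM_{ij}X_{ij}^2+2\|v'\|^2=o(n).
$$

Hence $\max_i\tilde e_i=o(1)$.

*Classification.* Rows of $S^\star$ from different communities are at distance $\Delta_s\sqrt n$, where $\Delta_s=|\gamma|\sqrt{2/K}$. Suppose node $i$ and all labeled nodes have profile error below $\Delta_s/4$. Then the profile of $i$ is at distance less than $\Delta_s\sqrt n/2$ from the correct mean profile, and at greater distance from every other one. So $i$ is classified correctly.

In Part I, at most $C$ nodes have profile error at least $\Delta_s/4$, and the random labels avoid them with probability $1-O(1/n)$. In Part II there are no such nodes. ∎
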